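# Minimax Laws of the Iterated Logarithm for Integral Functionals of a Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best almost sure rate, and its exact constant, at which any sequence of estimators can converge to $\int\Phi(f)$. Here $\Phi$ is $C^4$ with $\Phi''>0$, and $f$ is a positive density on $[0,1]$ of smoothness $s$: it is Hölder of every order below $s$ and satisfies a mean square Hölder condition of order $s$. The upper bounds hold at every such density, and the lower bounds on a dense set of them. For $s<1/4$ the rate is $(\sqrt{\log\log n}/n)^{4s/(4s+1)}$. From $s=1/4$ on, the classical law of the iterated logarithm with the efficient variance is attainable and optimal. One estimator achieves all these rates without knowing $s$. For $s<1/4$ it loses only the factor $2^{(2s+1)/(4s+1)}$, and for almost every $s$ no estimator with these rates loses less.

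**Keywords:** Integral Functionals, Entropy, Kernel Estimators, Law of the Iterated Logarithm, Minimax Constant, Adaptation.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$. Much is known about the estimation of

$$T(f)=\int\Phi(f(x))\,dx, \tag{1}$$

whose best known special cases are $\int f^2$ and the negative entropy $\int f\log f$. The results fall into two groups.

The first concerns the almost sure behavior of kernel plug-in estimators. Eggermont and LaRiccia (1999) proved a law of the iterated logarithm [LIL] for the entropy of a smooth density. Mason (2003) proved one for a class of functionals (1), centered at the value of $T$ at the smoothed density, and asked for exact rates of consistency under minimal assumptions. (See also Giné and Mason, 2004, 2008.) These laws describe particular estimators. They leave open what can be achieved about $T(f)$ itself when $f$ is rough, and whether another estimator could do better.

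The second group concerns all estimators, but at a fixed sample size. For smoothness $s\ge 1/4$ the minimax rate is $n^{-1/2}$, and for $s<1/4$ it is $n^{-4s/(4s+1)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Laurent, 1996). When $s<1/4$ is unknown, a power of $\log n$ is lost (Efromovich and Low, 1996; Giné and Nickl, 2008; Mukherjee, Tchetgen Tchetgen and Robins, 2015). Klemelä (2006) found sharp adaptive risk constants for quadratic functionals in the Gaussian sequence model.

In this paper we solve the almost sure problem over all estimators, for positive densities on $[0,1]$. We assume throughout that

(Φ.i) $\Phi$ is four times continuously differentiable on $(0,\infty)$;

(Φ.ii) $\Phi''>0$.

Up to sign, this covers the entropy and $\int f^\alpha$ for all $\alpha\neq0,1$. For $0<s\le1/4$, let $\mathcal F_s$ be the class of densities on $[0,1]$ such that

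(f.i) $f$ is strictly positive and Hölder of every order less than $s$;

(f.ii) $\displaystyle\Lambda_s(f):=\limsup_{t\searrow0}\;t^{-2s}\int_0^{1-t}\Phi''(f(x))\,\{f(x+t)-f(x)\}^2dx<\infty$.

Every positive density that is Hölder of order at least $s$ belongs to $\mathcal F_s$. The condition $|f(x+t)-f(x)|\le g(x)|t|^s$ used by Mason (2003) gives $\Lambda_s(f)\le\int\Phi''(f)g^2$. Write $\mathcal F_s(L)=\{f\in\mathcal F_s:\Lambda_s(f)\le L\}$, and set

$$\psi_f=\Phi'(f)-\int f\Phi'(f),\qquad \sigma_f^2=\int\psi_f^2f,\qquad V(f)=\int\{f\Phi''(f)\}^2,$$

$$r=\frac{4s}{4s+1},\qquad \rho_n=\left(\frac{\sqrt{2\log\log n}}{n}\right)^{r},\qquad \Omega_s(L,V)=\frac{L^{1-r}}{4}\left(\frac{(2s+1)(4s+1)V}{2s^2}\right)^{r/2}. \tag{2}$$

We prove the following three statements. In each, the upper bound holds at every density of the class, and every competing estimator obeys the matching lower bound on a dense set of densities.

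1. On $\mathcal F_s(L)$, $s<1/4$, the best almost sure bound for $\limsup|T_n-T(f)|/\rho_n$ is $2^{r-1}\Omega_s(L,V(f))$.
2. Among estimators that attain the rate $\rho_n$ for all $s<1/4$ at once, the best bound is $2^{r/2}\Omega_s(L,V(f))$. Here the lower bound holds for Lebesgue almost every $s$.
3. On $\mathcal F_{1/4}$, the best bound for $\limsup\sqrt n\,|T_n-T(f)|/\sqrt{2\log\log n}$ is $\sigma_f$, the constant in the laws of Eggermont and LaRiccia and of Mason. The estimator of statement 2 attains it.

To our knowledge, even the order of the best almost sure rate for $s<1/4$ had not been determined.

Several of our tools are borrowed. The Taylor corrections around a pilot estimator come from the papers of the second group, and the selection rule from Lepski (1990). The balance between bias and noise follows the optimal recovery approach of Donoho (1994), and our kernel has the form found by Korostelev (1993) for uniform loss. Random local perturbations are standard in testing (Ingster and Suslina, 2003), and Ritov and Bickel (1990) superposed them on many scales to defeat an estimator at a fixed density. Unavoidable iterated logarithms occur in sequential testing (Farrell, 1964) and in adaptive testing (Spokoiny, 1996). Both effects enter the constant in statement 2.

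Section 2 gives a representation for a family of corrected kernel estimators. The upper bounds are derived from it in Section 3, and the lower bounds are proved in Section 4. The last section treats the entropy and the integrated squared density.

## 2 A Representation for Corrected Kernel Estimators

Put $N_j=\lceil\exp(j/\log j)\rceil$, $j\ge3$. Then $N_{j+1}/N_j=1+O(1/\log j)$ and $\log\log N_j\sim\log j$. For $N_j\le n<N_{j+1}$ we use only the first $N=N_j$ observations. The first $m=\lfloor N/j\rfloor$ of these form the *pilot sample*, and the other $N'=N-m$ the *main sample*. Every fixed power of $j$ is $N^{o(1)}$. If a formula below is undefined, the estimator is set to zero; almost surely this happens for finitely many $j$ only.

The following form of Lepski's rule is immediate from the triangle inequality.

**Fact 1.** *Let $\theta,\theta_1,\ldots,\theta_p$ lie in a normed space and let $\varepsilon_1\le\cdots\le\varepsilon_p$. Let $\hat k$ be the least $k$ such that $\|\theta_k-\theta_l\|\le4\varepsilon_l$ for all $l\ge k$. If $\|\theta_l-\theta\|\le2\varepsilon_l$ for all $l\ge k^*$, then $\hat k\le k^*$ and $\|\theta_{\hat k}-\theta\|\le6\varepsilon_{k^*}$.*

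Apply this rule, in the supremum norm, to the histograms of the pilot sample with dyadic cell widths $\ell=1,1/2,\ldots$, $\ell\ge1/m$, and tolerances $j/\sqrt{m\ell}$. Denote the selected histogram by $\tilde f$ and its cell width by $\tilde\ell$. Put $\tilde V=V(\tilde f)$.

Let $\nu_i$ be the unit mass at $X_i$ minus the measure $\tilde f(x)dx$. For a function $H$ of $k$ variables, let $U_k(H)$ be the average of $\int H\,d\nu_{i_1}\cdots d\nu_{i_k}$ over all $k$-tuples of distinct indices from the main sample.

For dyadic $b\in[N^{-2},j^3/N]$, let

$$H^{(b)}(x,y,z)=\frac{\Phi'''(\tilde f(x))}{6b^2}\,1\{x,y,z\text{ lie in one dyadic interval of length }b\}.$$

Apply the rule of Fact 1 to the numbers $U_3(H^{(b)})$, in decreasing order of $b$, with tolerances $j^2N^{-3/2}/b$. Call the result $\widehat C_j$.

The constants in our laws come from the quadratic correction. For $0<\beta\le1/2$ define

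$$K_\beta(t)=\frac{\beta+1}{2\beta}\,(1-|t|^\beta)_+,\qquad K_{\beta,h}(t)=h^{-1}K_\beta(t/h).$$

Then

$$\int K_\beta=1,\qquad\int|t|^\beta K_\beta(t)dt=\frac1{2\beta+1},\qquad\|K_\beta\|_2^2=\frac{\beta+1}{2\beta+1}. \tag{3}$$

Since $K_\beta(t)\le\log_+(1/|t|)$, the $L_4$ norms of these kernels are bounded uniformly in $\beta$.

Consider the pairs $c=(\beta,h)$ with $h=1/N_i$ and $\beta=k/(2\lceil\log i\rceil)$, where $i\geq 3$ and $1\le k\le\lceil\log i\rceil$. Let $\mathcal C_j$ consist of those with

$$j^{20}N_j^{-2}\le h\le\bar h_j:=N_j^{-1+2/\log j}. \tag{4}$$

It has $O(j\log j)$ members, and $\bar h_j$ is eventually decreasing. For $c\in\mathcal C_j$ put

$$H_c(x,y)=\tfrac12\Phi''(\tilde f(x))K_{\beta,h}(x-y)\,1\{x,y\text{ lie in one cell of }\tilde f\},$$

$$\widehat T_j(c)=\int\Phi(\tilde f)+U_1(\Phi'(\tilde f))+U_2(H_c)+\widehat C_j.$$

Finally, set

$$Z_j=\frac1{N'}\sum_{i=m+1}^N\psi_f(X_i),\qquad v(c)=\|K_\beta\|_2\sqrt{\frac{V(f)}{2h}},$$

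$$B(c)=\frac14\int_0^1\!\!\int_0^1\Phi''(f(x))K_{\beta,h}(x-y)\{f(x)-f(y)\}^2dx\,dy,$$

and let $\tilde v(c)$ be $v(c)$ with $\tilde V$ in place of $V(f)$. The quantity $B(c)$ is nonrandom and nonnegative.

**Theorem 1.** *Assume (Φ.i) and (Φ.ii), and let $f\in\mathcal F_s$ with $0<s\le1/4$. Almost surely, uniformly in $c\in\mathcal C_j$,*

$$\widehat T_j(c)-T(f)=Z_j-(1+o(1))B(c)+W_j(c)+o(N^{-r}). \tag{5}$$

*There are events $\mathcal A_j$, determined by the pilot sample and satisfying $\sum_jP(\mathcal A_j^c)<\infty$, on which $\tilde V=V(f)+o(1)$ and*

$$P\{|W_j(c)|>x\,\tilde v(c)/N\mid X_1,\ldots,X_m\}\le C\,(e^{-x^2/2}+j^{-4}) \tag{6}$$

*for all $c\in\mathcal C_j$ and $0\le x\le\sqrt j$.*

### 2.1 Proof of Theorem 1

*The pilot.* Let $\mathcal A_j$ be the event that every histogram is uniformly within its tolerance of its mean. By Bernstein's inequality, a given cell violates this with probability at most $2e^{-c_0j}$, for some $c_0>0$. There are at most $2m=e^{o(j)}$ cells, so $\sum P(\mathcal A_j^c)<\infty$.

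The bias of a histogram is $O(\ell^{s'})$ for every $s'<s$. Hence, with $g=f-\tilde f$, Fact 1 gives on $\mathcal A_j$

$$\|g\|_\infty\le\delta:=N^{-s/(2s+1)+o(1)},\qquad\tilde\ell\ge N^{-1/(2s+1)-o(1)}, \tag{7}$$

where the $o(1)$ terms are nonrandom. From now on we condition on a pilot sample in $\mathcal A_j$, with $j$ large. By Taylor's formula,

$$T(f)=\int\Phi(\tilde f)+\int\Phi'(\tilde f)g+\frac12\int\Phi''(\tilde f)g^2+\frac16\int\Phi'''(\tilde f)g^3+O(\delta^4),$$

and $\delta^4=o(N^{-r})$. Write $\nu_i=\mu_i+g\,dx$, so that $\mu_i$ is centered. Expanding the products of the $\nu_i$ gives the Hoeffding decompositions used below.

*The cubic term.* Let $g_b$ be the average of $g$ over the dyadic intervals of length $b$. The mean of $U_3(H^{(b)})$ is $\frac16\int\Phi'''(\tilde f)g_b^3$. On each such interval $\tilde f$ is constant and

$$\int(g^3-g_b^3)=\int(g-g_b)^2(g+2g_b).$$

The bias is therefore at most $\delta b^{2s}N^{o(1)}$.

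The Hoeffding component of order $k\in\{1,2,3\}$ has variance $O(N^{-k}\delta^{6-2k}b^{1-k})$. This is $O(N^{-3}b^{-2})$, because $\delta^2Nb\to0$. There are $O(j)$ values of $b$. By Chebyshev's inequality, all the $U_3(H^{(b)})$ are within their tolerances of their means, except with probability $O(j^{-3})$.

Use Fact 1 with the largest $b$ whose bias bound does not exceed its tolerance. This is either the largest admissible $b$, or a $b$ at which the two quantities are of the same order. Thus

$$\Big|\widehat C_j-\frac16\int\Phi'''(\tilde f)g^3\Big|\le\frac{C}{j\sqrt N}+N^{-s(6s+4)/(2s+1)^2+o(1)}.$$

This is $o(N^{-r})$, since $r\le1/2$ and $(6s+4)(4s+1)>4(2s+1)^2$.

*The linear and quadratic terms.* The variable $U_1(\Phi'(\tilde f))-\int\Phi'(\tilde f)g-Z_j$ is centered with variance $O(\delta^2/N)$. The same holds for the first order component of each $U_2(H_c)$, because $|\int H_c(x,y)g(y)dy|\le C\delta$. All these variables are at most $j^2\delta/\sqrt N=o(N^{-r})$ in absolute value, except with probability $O(j^{-3}\log j)$. Let $W_j(c)$ be the second order component of $U_2(H_c)$.

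Within a cell, $g(x)-g(y)=f(x)-f(y)$. The symmetry of $H_c$ then gives

$$\frac12\int\Phi''(\tilde f)g^2-EU_2(H_c)=\frac12\iint H_c(x,y)\{f(x)-f(y)\}^2dx\,dy+\int g^2(x)\Big\{\frac12\Phi''(\tilde f(x))-\int H_c(x,y)dy\Big\}dx.$$

The last integrand vanishes unless $x$ is within $h$ of the end of a cell, so its integral is $O(\delta^2h/\tilde\ell)$. Pairs $(x,y)$ in different cells contribute at most $N^{o(1)}h^{2s+1}/\tilde\ell$ to $B(c)$. By (4) and (7), both amounts are at most $N^{-4s/(2s+1)+o(1)}=o(N^{-r})$. Also $\Phi''(\tilde f)=(1+O(\delta))\Phi''(f)$. The Borel–Cantelli lemma now yields (5).

*The tail bound.* We use the following inequality of Heyde and Brown (1970); see also Haeusler (1988).

**Fact 2.** *Let $\xi_k$ be martingale differences with $\sum E\xi_k^2=1$, and let $S$ be the sum of their conditional variances. The distribution function of $\sum\xi_k$ is uniformly within $C(\sum E\xi_k^4+\operatorname{Var}S)^{1/5}$ of the standard normal one, where $C$ is universal.*

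Let $\bar H$ be the doubly centered version of $H_c$, and relabel the main sample as $X_1,\ldots,X_{N'}$. As in Hall (1984), write

$$W_j(c)=\binom{N'}2^{-1}\sum_k\xi_k,\qquad\xi_k=\sum_{i<k}\bar H(X_i,X_k),\qquad G(x,y)=E\bar H(x,X_1)\bar H(y,X_1).$$

From $|\bar H(x,y)|\le C(K_{\beta,h}(x-y)+1)$ we get

$$E\bar H^4\le Ch^{-3},\qquad G(x,x)\le C/h,\qquad EG^2(X_1,X_2)\le C/h.$$

Moreover $E\bar H^2=EH_c^2+O(1)$. By (7) and (f.i), this equals $(1+O(1/j))\tilde V\|K_\beta\|_2^2/(4h)$. Hence

$$\operatorname{Var}W_j(c)=(1+O(1/j))\,\tilde v(c)^2/N^2.$$

Conditioning on $X_k$ shows that $\sum E\xi_k^4\le C(N^2h^{-3}+N^3h^{-2})$. The sum of the conditional variances is

$$\sum_i(N'-i)G(X_i,X_i)+2\sum_{i<l}(N'-l)G(X_i,X_l).$$

Since $G$ is degenerate, this sum has variance at most $C(N^3h^{-2}+N^4h^{-1})$. Now $\sum E\xi_k^2$ is of exact order $N^2/h$. After normalization, the error in Fact 2 is therefore at most

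$$C\{(N^2h)^{-1}+N^{-1}+h\}^{1/5}\le Cj^{-4}.$$

This proves (6). □

## 3 Laws of the Iterated Logarithm

For $L,V,u>0$, differentiation shows that

$$\min_{h>0}\left\{\frac{Lh^{2s}}{4(4s+1)}+u\sqrt{\frac{(2s+1)V}{2(4s+1)h}}\right\}=\frac L4\,h(u)^{2s}=\Omega_s(L,V)\,u^r, \tag{8}$$

where the minimum is attained at

$$h(u)=\left(\frac{(2s+1)(4s+1)Vu^2}{2s^2L^2}\right)^{1/(4s+1)}. \tag{9}$$

If $f\in\mathcal F_s(L)$, $\beta\to2s$ and $h\to0$, then (3) gives

$$0\le B(c)\le(1+o(1))\frac{Lh^{2s}}{4(4s+1)}. \tag{10}$$

In that case the two terms in (8), with $V=V(f)$, are asymptotic bounds for $B(c)$ and $uv(c)$.

Suppose first that $s<1/4$ and $L$ are known. Choose $c_j=(\beta,h)\in\mathcal C_j$ with $h$ nearest to $h(2\sqrt{2\log j}/N_j)$, computed with $V=\tilde V$, and then $\beta$ nearest to $2s$. Define

$$\widehat T_n=\widehat T_j(c_j)+\frac{Lh^{2s}}{8(4s+1)},\qquad N_j\le n<N_{j+1}.$$

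**Theorem 2.** *Assume (Φ.i) and (Φ.ii), and let $0<s<1/4$ and $L>0$. For every $f\in\mathcal F_s(L)$,*

$$\limsup_{n\to\infty}\frac{|\widehat T_n-T(f)|}{\rho_n}\le2^{r-1}\,\Omega_s(L,V(f)),\quad\text{a.s.} \tag{11}$$

To dispense with $s$ and $L$, put

$$u_j=\frac{\sqrt{4\log j+8\log\log j}}{N_j},\qquad\underline T_j(u)=\max_{c\in\mathcal C_j}\{\widehat T_j(c)-u\,\tilde v(c)\}.$$

Let $I_j$ be the set of integers $i$ with $j-j/\log j\le i\le j-\log^2j$. Define

$$S_j=\max_{i\in I_j}\{\underline T_j(u_j)-\underline T_j(u_i)\}^{\log u_j/\log u_i},\qquad T_n^*=\underline T_j(u_j)+S_j,\quad N_j\le n<N_{j+1}.$$

This estimator depends only on $\Phi$ and the data.

**Theorem 3.** *Assume (Φ.i) and (Φ.ii).*

*(a) For every $0<s<1/4$ and $f\in\mathcal F_s$,*

$$\limsup_{n\to\infty}\frac{|T^*_n-T(f)|}{\rho_n}\le2^{r/2}\,\Omega_s(\Lambda_s(f),V(f)),\quad\text{a.s.} \tag{12}$$

*(b) For every $f\in\mathcal F_{1/4}$,*

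$$T_n^*-T(f)=\frac1n\sum_{i=1}^n\psi_f(X_i)+o\left(\sqrt{\frac{\log\log n}{n}}\right),\quad\text{a.s.}, \tag{13}$$

*and consequently*

$$\limsup_{n\to\infty}\pm\frac{\sqrt n\,\{T_n^*-T(f)\}}{\sqrt{2\log\log n}}=\sigma_f,\quad\text{a.s.}$$

*(c) If $f$ is positive and Hölder of some order greater than $1/4$, then also $\sqrt n\{T_n^*-T(f)\}\to_dN(0,\sigma_f^2)$.*

**Remark 1.** Because $B(c)\ge0$, the statistic $\underline T_j(u_j)$ is essentially a lower confidence bound. The shift $S_j$ uses the present sample to measure how far such bounds typically fell short at earlier sample sizes, and extrapolates. The proof shows that the extrapolation can be too small only on a very sparse nonrandom set of indices $j$. Along such a set the noise does not reach its LIL size.

### 3.1 Proof of Theorem 2

The target bandwidth is $N^{-2/(4s+1)+o(1)}$, which lies well inside the range (4). So the chosen $h$ is asymptotic to it, and $\beta\to2s$. Since $c_j$ depends only on the pilot sample, (6) and the Borel–Cantelli lemma give

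$$|W_j(c_j)|\le(1+o(1))\,u\,v(c_j)\quad\text{a.s.},\qquad u=\sqrt{2\log j}/N.$$

By the classical LIL, $Z_j=o(N^{-r})$ a.s. It follows from (5), (10) and (8) that

$$|\widehat T_n-T(f)|\le\frac{1+o(1)}2\left\{\frac{Lh^{2s}}{4(4s+1)}+2u\,v(c_j)\right\}=\frac{1+o(1)}2\,\Omega_s(L,V(f))(2u)^r.$$

As $u^r\sim\rho_n$, this is (11). □

### 3.2 Proof of Theorem 3

Let $f\in\mathcal F_s$ with $0<s\le1/4$, and write $\Omega=\Omega_s(\Lambda_s(f),V(f))$. We first show that

$$|T_n^*-T(f)-Z_j|\le(\Omega+o(1))\,u_j^r,\quad\text{a.s.} \tag{14}$$

For large $j$, uniformly in $i\in I_j$, the definitions give

$$u_i/u_j\ge j^{1-o(1)},\qquad u_i\le\bar h_j/j,\qquad1\le\log u_j/\log u_i\to1. \tag{15}$$

Introduce the nonrandom quantities

$$e_j(u)=\min_{c\in\mathcal C_j}\{B(c)+u\,v(c)\},\qquad y_j=e_j(u_j)/u_j^r.$$

For any fixed $L>\Lambda_s(f)$, (15) places $h(u_i)$ inside the range (4) for all $i\in I_j\cup\{j\}$. So (8) and (10) give, uniformly in these $i$,

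$$e_j(u_i)\le(\Omega+o(1))\,u_i^r. \tag{16}$$

In particular $y_j\le\Omega+o(1)$.

Let $i\in I_j$. As $\bar h_j\le\bar h_i$, any $c\in\mathcal C_j\setminus\mathcal C_i$ has $h<i^{20}N_i^{-2}$. For large $j$ it therefore satisfies $u_iv(c)\ge i^{-10}>e_i(u_i)$. Hence

$$e_j(u_i)\ge e_i(u_i)=y_iu_i^r. \tag{17}$$

By (6) and a union bound, the probability that $\mathcal A_j$ occurs and $|W_j(c)|>u_j\tilde v(c)$ for some $c\in\mathcal C_j$ is $O(j^{-1}\log^{-3}j)$. Almost surely this happens finitely often. Put $R_j(u)=T(f)+Z_j-\underline T_j(u)$. By (5),

$$R_j(u)=\min_{c\in\mathcal C_j}\{(1+o(1))B(c)-W_j(c)+u\,\tilde v(c)\}+o(N^{-r}). \tag{18}$$

Therefore, almost surely,

$$-o(1)\le R_j(u_j)/u_j^r\le2y_j+o(1), \tag{19}$$

and, uniformly in $i\in I_j$,

$$\underline T_j(u_j)-\underline T_j(u_i)=R_j(u_i)-R_j(u_j)=e_j(u_i)+o(u_i^r).$$

Now $(xu_i^r)^{\log u_j/\log u_i}=(x+o(1))u_j^r$, uniformly for bounded $x\ge0$. With (16) and (17) this gives

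$$\max_{i\in I_j}y_i-o(1)\le S_j/u_j^r\le\Omega+o(1). \tag{20}$$

Since $T_n^*-T(f)-Z_j=S_j-R_j(u_j)$, the upper half of (14) follows from (19) and (20).

For the lower half, fix $\varepsilon>0$ and call $j$ *exceptional* if $y_j>\max_{i\in I_j}y_i+\varepsilon$. If $j$ is not exceptional, (19) and (20) give

$$S_j-R_j(u_j)\ge-(y_j+\varepsilon+o(1))\,u_j^r. \tag{21}$$

If $i<j$ are exceptional indices in $[J,2J]$ with $\log^2(2J)\le j-i\le J/\log J$, then $y_j>y_i+\varepsilon$. The sequence $y_j$ is bounded, so a subinterval of length $J/\log J$ contains $O(\log^2J)$ exceptional indices. Thus $[J,2J]$ contains $O(\log^3J)$ of them, and the sum of $j^{-\eta}$ over exceptional $j$ is finite for every $\eta>0$.

Let $c_j^*$ be a nonrandom minimizer in $e_j(u_j)$. By (6) and the Borel–Cantelli lemma, $W_j(c_j^*)=o(u_jv(c_j^*))$ a.s. along the exceptional indices. For these, (18) gives $R_j(u_j)\le(y_j+o(1))u_j^r$. As $S_j\ge0$, (21) holds for them too. Letting $\varepsilon\searrow0$ proves (14).

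Part (a) follows, because $u_j^r\sim2^{r/2}\rho_n$ and $Z_j=o(\rho_n)$ a.s. when $s<1/4$.

For (b), take $s=1/4$, so that $u_j^r=o(\sqrt{\log\log n/n})$. The function $\psi_f$ is bounded, and $Z_j$ omits only $O(N/\log j)$ of the first $n$ observations. By Hoeffding's maximal inequality, the omitted sums exceed $\varepsilon\sqrt{N\log j}$ in absolute value for some $n\in[N_j,N_{j+1})$ with probability at most $C\exp(-c_0\varepsilon^2\log^2j)$. This is summable, and (13) follows.

For (c), use (18) with $s=1/4$ and a pair $c$ with $h\sim\bar h_j$. For this pair $B(c)=o(N^{-1/2})$. Hence $|R_j(u)|\le Cu/\sqrt{\bar h_j}+o(N^{-1/2})$ for $u\ge u_j$. By (15), $R_j(u_j)=o(N^{-1/2})$, and eventually $R_j(u_i)-R_j(u_j)\le j^{-1/3}u_i^{1/2}$ for all $i\in I_j$. So $S_j\le j^{-1/3}u_j^{1/2}=o(N^{-1/2})$. The central limit theorem for $Z_j$ completes the proof. □

## 4 Optimality of the Constants

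An *estimator* is now any sequence of measurable functions $T_n=T_n(X_1,\ldots,X_n)$. *Dense* means dense, in the supremum norm, among the continuous densities on $[0,1]$.

**Theorem 4.** *Assume (Φ.i) and (Φ.ii), and let $T_n$ be any estimator.*

*(a) For every $0<s<1/4$ and $L>0$, there is a dense set of $f\in\mathcal F_s(L)$ for which*

$$\limsup_{n\to\infty}\frac{|T_n-T(f)|}{\rho_n}\ge\kappa\,\Omega_s(L,V(f)),\quad\text{a.s.}, \tag{22}$$

*with $\kappa=2^{r-1}$.*

*(b) Suppose that $T_n-T(f)=O(n^{-q})$ a.s. for every $q<1/2$ and every positive Lipschitz density $f$. Then for Lebesgue almost every $s\in(0,1/4)$ and every $L>0$, the conclusion of (a) holds with $\kappa=2^{r/2}$.*

*(c) There is a dense set of positive Lipschitz densities $f$ for which*

$$\limsup_{n\to\infty}\frac{\sqrt n\,|T_n-T(f)|}{\sqrt{2\log\log n}}\ge\sigma_f,\quad\text{a.s.}$$

**Remark 2.** The densities in Theorem 4 do not vary with $n$. Applied to $\widehat T_n$, part (a) shows that equality holds in (11) on a dense set.

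**Remark 3.** An estimator with error $O(\rho_n)$ a.s. on $\mathcal F_s$ for all $s<1/4$ satisfies the hypothesis of (b). The almost sure price of adaptation is therefore, for almost every $s$, exactly

$$2^{r/2}/2^{r-1}=2^{(2s+1)/(4s+1)}<2.$$

In mean square error the corresponding price is unbounded.

### 4.1 A Family of Perturbations

Fix $s<1/4$, $L>0$ and a positive Lipschitz density $f_0$. Put $A=\Phi''(f_0)$ and $V=V(f_0)$, and for a function $g$ write

$$[g]_t=t^{-s}\left(\int_0^{1-t}A(x)\{g(x+t)-g(x)\}^2dx\right)^{1/2},\qquad0<t<1.$$

The function $\Gamma(t)=(1-|t|^{2s})_+$ is even and convex on $(0,\infty)$. By Pólya's criterion (Feller, 1971, Chapter XV), it is the characteristic function of a random variable $\zeta$. This fact lets us build perturbations whose covariance has the shape of the kernel $K_{2s}$. Note that

$$\|\Gamma\|_2^2=\frac{16s^2}{(2s+1)(4s+1)}. \tag{23}$$

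Fix a large $M$. Let $U$ be uniform on $[0,2\pi]$ and independent of $\zeta$, and set

$$Y(y)=\sqrt2\cos(\zeta y+U)\,1\{|\zeta|\le M\},\qquad\chi(y)=\min(y,M-y,1)_+,\qquad w=\chi Y.$$

The random function $w$ is centered and vanishes off $[0,M]$. Its supremum and Lipschitz constant have nonrandom bounds. We claim that

$$\pi_M:=M^{-1}E\|w\|_2^2\to1\quad\text{as }M\to\infty, \tag{24}$$

$$M^{-1}E\|w(\cdot+\theta)-w\|_2^2\le2\theta^{2s}(1+M^{-s})^2\quad\text{for }\theta>0, \tag{25}$$

$$\iint\{Ew(y)w(y')\}^2dy\,dy'\le M\|\Gamma\|_2^2. \tag{26}$$

The first is clear. The second follows from Minkowski's inequality and the bounds

$$E\{Y(y+\theta)-Y(y)\}^2\le2\theta^{2s},\qquad\|\chi(\cdot+\theta)-\chi\|_2^2\le2\min(\theta,M)\le2\theta^{2s}M^{1-2s}.$$

The third follows from Plancherel's theorem, since the spectral density of $Y$ is a truncation of that of $\Gamma$.

In what follows $J\to\infty$, all estimates are uniform in $J\le j\le2J$, and constants may depend on $M$. Let $D$ be a fixed positive multiple of $\sqrt{\log J}$, to be chosen. With $h(\cdot)$ as in (9), put

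$$n_j=\lceil\exp(j\log^2J)\rceil,\qquad h_j=h(D/n_j),\qquad a_j^2=\frac{Lh_j^{2s}}{2V},\qquad\Delta_j=\pi_M\,\Omega_s(L,V)(D/n_j)^r.$$

Then $\log\log n_j\sim\log J$, $n_jh_j\to0$ and $h_{j+1}/h_j\to0$. With independent copies $w_{jk}$ of $w$, define

$$g_j(x)=a_jf_0(x)\sqrt{A(x)}\,\sum_kw_{jk}(x/h_j-kM).$$

The sum is over the *blocks* $[kMh_j,(k+1)Mh_j]$ contained in $[0,1]$. Given variables $\xi_j\in\{0,1\}$ independent of the $w_{jk}$, put

$$\lambda_{J-1}=f_0,\qquad\lambda_j=\lambda_{j-1}+\xi_jg_j,\qquad f=\lambda_{2J}\Big/\!\int\lambda_{2J}.$$

Write $\bar T(\lambda)=T(\lambda/\int\lambda)$. Every realization satisfies $\|\lambda_j-f_0\|_\infty=o(1/J)$.

**Lemma 1.** *The density $f$ is Lipschitz, and it tends to $f_0$ in the Hölder norm of each order $s'<s$, uniformly over realizations. With probability tending to one,*

$$\sup_t\,[f-f_0]_t\le\sqrt L\,(1+3M^{-s}), \tag{27}$$

$$T(f)=\bar T(\lambda_{j-1})+\xi_j\Delta_j+o(\Delta_j),\qquad J\le j\le2J. \tag{28}$$

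*Proof.* The function $g_j$ has supremum $O(h_j^s)$ and Lipschitz constant $O(h_j^{s-1})$. This gives the first assertion, and also

$$[g_j]_t\le C\min\{(t/h_j)^{1-s},(h_j/t)^s\}. \tag{29}$$

Take $t=h_j\theta$ with $\theta$ fixed. The $w_{jk}$ are independent and centered, and $f_0\sqrt A$ is Lipschitz. So (25) and $\int A^2f_0^2=V$ give

$$E[g_j]_t^2\le L(1+M^{-s})^2+o(1).$$

The variance of $[g_j]_t^2$ is $O(h_j)$, since it is the integral of a bounded process with range of dependence $O(h_j)$.

The functions $\theta\mapsto[g_j]_{h_j\theta}$ are equicontinuous on compact subsets of $(0,\infty)$, and (29) controls small and large $\theta$. Chebyshev's inequality on a finite net gives $\sup_t[g_j]_t\le\sqrt L(1+2M^{-s})$, except with probability $O(h_j)$. For a given $t$, (29) shows that all indices but the one with $h_j$ nearest to $t$ in ratio contribute $o(1)$ in total. Normalization contributes another $o(1)$. This proves (27).

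By Taylor's formula,

$$\bar T(\lambda_{j-1}+g_j)-\bar T(\lambda_{j-1})=\int\varphi_jg_j+O\Big(\Big|\int g_j\Big|\Big)+\Big(\frac12+o(1)\Big)\int Ag_j^2,$$

where $\varphi_j$ is bounded and depends only on $\lambda_{j-1}$. Given $\lambda_{j-1}$, the two linear integrals are centered with variance $O(a_j^2h_j)$. The variable $\frac12\int Ag_j^2$ has variance $O(a_j^4h_j)$, and its mean is asymptotic to $\pi_Ma_j^2V/2$, which equals $\Delta_j$ by (8). All three fluctuations are at most $\Delta_j/J$, except with probability $O(J^2h_j^{1-2s})=o(1/J)$. Since $\sum_{l>j}\Delta_l=o(\Delta_j)$, (28) follows. □

We generate the sample from a Poisson process on $[0,\infty)\times[0,1]$ with intensity $d\tau\,\lambda(x)dx$. Its second coordinates, in order of arrival, are i.i.d. with density $\lambda/\int\lambda$. Put $\tau_j=(1+1/J)n_j$ and $\tau_{J-1}=0$. Let $\tilde T_j=T_{n_j}$ if at least $n_j$ points have arrived by time $\tau_j$, and $\tilde T_j=0$ otherwise. For any of the intensities above, Chebyshev's inequality shows that $\tilde T_j=T_{n_j}$ for all $j$, with probability tending to one.

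Fix a possible value $\lambda$ of $\lambda_{j-1}$. For a time interval $I$, consider the law of the points in $I$ under the intensity $\lambda+g_j$, averaged over $g_j$. Let $\mathcal L_I$ be its density with respect to their law under $\lambda$.

**Lemma 2.** *The following hold uniformly in $\lambda$, with expectations taken under $\lambda$. If $I$ has length $\tau\in[n_j/2,3n_j]$, there is $0\le d\le(1+o(1))D\tau/n_j$ such that, for each fixed $0<z\le2$,*

$$\log E\mathcal L_I^z=z(z-1)d^2/2+o(\log J). \tag{30}$$

*Moreover, for $\tau\le\tau_{j-1}$,*

$$E(\mathcal L_{[0,\tau]}-1)^2+E(\mathcal L_{[0,\tau_j]}-\mathcal L_{(\tau_{j-1},\tau_j]})^2=O(J^{-10}). \tag{31}$$

*Proof.* Drop the index $j$ from $a_j$, $h_j$ and $g_j$, and let $g'$ be an independent copy of $g$. The ratio $\mathcal L_I$ is a product of independent factors $\mathcal L_k$, one for each block. The exponential formula for Poisson processes gives

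$$d_k^2:=E(\mathcal L_k-1)^2=E\exp\Big(\tau\int_{\text{block }k}gg'/\lambda\Big)-1.$$

The exponent is centered and $O(\tau a^2h)=o(1)$, so $d_k^2$ is asymptotic to half its variance. By (26), and then (23) and (9),

$$d^2:=\sum_kd_k^2\le(1+o(1))\,\tfrac12\tau^2a^4hV\|\Gamma\|_2^2=(1+o(1))(D\tau/n_j)^2.$$

Let $\eta_k$ be the number of points in block $k$ during $I$. It is Poisson with mean $o(1)$, and $|\log\mathcal L_k|\le Ca(\eta_k+1)$. For $x\ge0$,

$$|x^z-1-z(x-1)-\tfrac12z(z-1)(x-1)^2|\le C\min\{|x-1|^3,(x-1)^2\}.$$

Splitting according to whether $\eta_k\le a^{-1/2}$, we obtain

$$E\mathcal L_k^z=1+\tfrac12z(z-1)d_k^2+O\big(\sqrt a\,d_k^2+\exp(-a^{-1/2})\big).$$

There are at most $n_j^2$ blocks, $a$ is at most a negative power of $n_j$, $\max_kd_k\to0$ and $d^2=O(\log J)$. Taking logarithms and summing gives (30).

The second moment of $\mathcal L_I$, for $I$ of length $\tau$, is $\Psi(\tau)=E\exp(\tau\int gg'/\lambda)$. This function is convex with $\Psi(0)=1$, and (30) bounds $\Psi(\tau_j)$ and $\Psi(2\tau_j)$ by a power of $J$. The first term in (31) is $\Psi(\tau)-1\le(\tau/\tau_j)\Psi(\tau_j)$. Since $\mathcal L_{(\tau_{j-1},\tau_j]}$ is a conditional expectation of $\mathcal L_{[0,\tau_j]}$, the second term is

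$$\Psi(\tau_j)-\Psi(\tau_j-\tau_{j-1})\le(\tau_{j-1}/\tau_j)\Psi(2\tau_j).$$

As $\tau_{j-1}/\tau_j\le2\exp(-\log^2J)$, (31) follows. □

### 4.2 Proof of Theorem 4

We establish the following property of $f_0$, and then iterate it.

(P) *For every $\varepsilon>0$ and $s'<s$, there is a positive Lipschitz density $f$ with $\|f-f_0\|_{C^{s'}}<\varepsilon$, $\sup_t[f-f_0]_t<\sqrt L+\varepsilon$ and*

$$P_f\big\{|T_n-T(f)|>(\kappa\Omega_s(L,V(f))-\varepsilon)\rho_n\text{ for some }n>1/\varepsilon\big\}>1-\varepsilon. \tag{32}$$

Condition (32) is open in the supremum norm. Indeed, it is already satisfied with a finite set of $n$ and a slightly larger threshold. The law of finitely many observations is continuous in $f$ in total variation, and $T$ and $V$ are continuous.

*Step 1: (P) holds with $\kappa=2^{r-1}$.* Fix a small $\gamma>0$ and take $D=2(1-\gamma)\sqrt{2\log J}$. Let the $\xi_j$ be independent fair Bernoulli variables. Let $Q$ be the joint law of the perturbations and the Poisson process with intensity $\lambda_{2J}$.

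Write $\mathcal L=\mathcal L_{(\tau_{j-1},\tau_j]}$ and $p=E\min(1,\mathcal L)$. Let $0<\alpha<1/2$ and $z=1/(2-2\alpha)$. Hölder's inequality, applied on $\{\mathcal L\ge1\}$ and on $\{\mathcal L<1\}$, gives

$$E\mathcal L^{1/2}\le p^\alpha\big\{(E\mathcal L^z)^{1-\alpha}+(E\mathcal L^{1-z})^{1-\alpha}\big\}.$$

Inserting (30), we find

$$\log p\ge-\frac{D^2}{8(1-\alpha)}-o(\log J).$$

With $\alpha$ small, it follows that $p\ge J^{-1+\gamma}$ for large $J$, whatever the value of $\lambda_{j-1}$.

Define the tests $\hat\xi_j=1\{\tilde T_j>\bar T(\lambda_{j-1})+\Delta_j/2\}$. Let $F_j$ be the event that $\hat\xi_i=\xi_i$ for all $J\le i\le j$. It depends on the perturbations of index less than $j$, on $\xi_j$, and on the points up to time $\tau_j$.

Remove the perturbations of indices $2J,2J-1,\ldots,j+1$ from the intensity, one at a time. By (31), this changes the joint law of the variables just listed by $O(J^{-4})$ in total variation. Let $P_j$ be the law under which the intensity is $\lambda_{j-1}$, the earlier perturbations being random as before. Then

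$$\begin{aligned}Q(F_{j-1}\setminus F_j)&\ge\tfrac12E_{P_j}\big[1_{F_{j-1}}\min(1,\mathcal L_{[0,\tau_j]})\big]-O(J^{-4})\\&\ge\tfrac12E_{P_j}\big[1_{F_{j-1}}\min(1,\mathcal L)\big]-O(J^{-4}),\end{aligned}$$

where the second line also uses (31). Under $P_j$, the event $F_{j-1}$ and the variable $\mathcal L$ are independent given the earlier perturbations. By (31) once more, $P_j(F_{j-1})=Q(F_{j-1})+O(J^{-4})$. Hence

$$Q(F_j)\le(1-\tfrac12J^{-1+\gamma})\,Q(F_{j-1})+O(J^{-4}).$$

Iterating over $J\le j\le2J$ gives $Q(F_{2J})\to0$.

If $\hat\xi_j\ne\xi_j$ and (28) holds, then $|\tilde T_j-T(f)|\ge(1-o(1))\Delta_j/2$. Furthermore,

$$\Delta_j/2\sim\pi_M(1-\gamma)^r\,2^{r-1}\Omega_s(L,V)\,\rho_{n_j}.$$

Take $M$ large, $\gamma$ small and then $J$ large. By Lemma 1 and Fubini's theorem, some realization of $f$ satisfies (P).

*Step 2: (P) with $\kappa=2^{r/2}$.* Assume the hypothesis of (b). We show that, for a given $f_0$, (P) holds for almost every $s$ and every $L$. Let $P_0$ be the law of the process with intensity $f_0$. Fix $q<1/2$, and for $0<r\le q$ define

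$$\mathcal E_j=\{\tilde T_j-T(f_0)\ge n_j^{-q}/J\},\qquad\mathcal E_j(r)=\{1/J\le n_j^r(\tilde T_j-T(f_0))\le J\},$$

$$\mathcal E_j'(r)=\mathcal E_j(r)\setminus\bigcup_{J\le i<j}\mathcal E_i.$$

The hypothesis gives $P_0(\bigcup_j\mathcal E_j)\to0$.

Since $\mathcal E_j(r)\subset\mathcal E_j$, a given outcome belongs to $\bigcup_r\mathcal E_j'(r)$ for at most one $j$. The corresponding values of $r$ fill an interval of length at most $2\log J/\log n_j$. Therefore

$$\int_0^q\sum_{j=J}^{2J}P_0(\mathcal E_j'(r))\,dr\le\frac2{J\log J}.$$

By Fatou's lemma, for almost every $r\le q$ there are infinitely many $J$ for which some $j\in[J,2J]$ satisfies

$$P_0(\mathcal E_j'(r))\le J^{-2}. \tag{33}$$

The null set does not depend on $L$. Fix such an $r=4s/(4s+1)$, and let $J\to\infty$ through these values.

Take $D=2(1-\gamma)\sqrt{\log J}$. Let $\xi_j=1$ for the index in (33), and $\xi_i=0$ for all others. Denote the resulting joint law by $Q$. For $1<z\le2$, Hölder's inequality, (30) and (33) give

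$$\log Q(\mathcal E_j'(r))\le2(z-1)\{(1-\gamma)^2-1/z\}\log J+o(\log J).$$

This tends to $-\infty$ if $z$ is close to $1$. The event $\bigcup_{i<j}\mathcal E_i$ is determined by time $\tau_{j-1}$, so by (31) its $Q$-probability also tends to zero. Hence $Q(\mathcal E_j(r))\to0$.

By (28), $T(f)-T(f_0)=(1+o(1))\Delta_j$ with probability tending to one, and $n_j^r\Delta_j$ is of exact order $(\log J)^{r/2}$. Off $\mathcal E_j(r)$, the difference $\tilde T_j-T(f_0)$ is either at most $o(\Delta_j)$ or larger than $3\Delta_j$. In both cases

$$|\tilde T_j-T(f)|\ge(1-o(1))\Delta_j,\qquad\Delta_j\sim\pi_M(1-\gamma)^r\,2^{r/2}\Omega_s(L,V)\,\rho_{n_j}.$$

Property (P) follows as in Step 1. Letting $q\nearrow1/2$ along a sequence covers almost every $s<1/4$.

Let $\mathcal D$ be the countable set of positive piecewise linear densities with rational knots and rational values at the knots. It is dense among the positive Lipschitz densities in the $C^{1/2}$ norm. All three conditions in (P) are open in that norm, so $f$ may be taken in $\mathcal D$. A single null set of values of $s$ serves for all $f_0\in\mathcal D$.

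*Step 3: iteration.* Start from any $f_0\in\mathcal D$, and let $s_k\nearrow s$. Given $f_{k-1}\in\mathcal D$, choose $t_k\le t_{k-1}/2$, where $t_0=1$, such that

$$|f_{k-1}(x+t)-f_{k-1}(x)|\le t^s/k\quad\text{for }0<t\le t_k.$$

Obtain $f_k\in\mathcal D$ from (P), applied to $f_{k-1}$ with $s'=s_k$ and $\varepsilon=\varepsilon_k\le2^{-k}t_k^s$. Choose the successive $\varepsilon_k$ so small that the uniform limit $f$ is positive, is as near to $f_0$ as desired, and lies in each of the open sets defined by (32).

The increments $f_k-f_{k-1}$ are summable in every $C^{s'}$ with $s'<s$, so (f.i) holds. For $t_{k+1}\le t\le t_k$, write

$$f=f_{k-1}+(f_k-f_{k-1})+(f-f_k).$$

The weights $\Phi''(f_{k-1})$ converge uniformly to $\Phi''(f)$. With the latter weight, the three terms give

$$[f]_t\le C/k+(\sqrt L+o(1))+C2^{-k}.$$

Hence $f\in\mathcal F_s(L)$. Since $\sum\varepsilon_k<\infty$, (32) and the Borel–Cantelli lemma give (22). This proves (a) and (b).

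*Step 4: proof of (c).* Let $f_0$ be a nonconstant positive Lipschitz density, so that $\sigma=\sigma_{f_0}>0$. Repeat Step 1, with the same $D$ and $n_j$, using

$$g_j=\frac{D\,f_0\,\psi_{f_0}}{\sigma\sqrt{n_j}},\qquad\Delta_j=\frac{D\sigma}{\sqrt{n_j}}.$$

These perturbations integrate to zero, and the sum of their Lipschitz norms tends to zero. A first order Taylor expansion gives (28). Also

$$\log E\mathcal L_I^z=\tau\int\lambda\{(1+g_j/\lambda)^z-1-zg_j/\lambda\},$$

which gives (30) with $d^2=\tau\int g_j^2/\lambda\sim D^2\tau/n_j$. In particular $d\sim D$ on the interval $(\tau_{j-1},\tau_j]$, and (31) follows as before.

Now $\Delta_j/2\sim(1-\gamma)\sigma\sqrt{2\log\log n_j/n_j}$. So Step 1 yields (32) with the threshold $(\sigma_f-\varepsilon)\sqrt{2\log\log n/n}$, for an $f$ within $\varepsilon$ of $f_0$ in Lipschitz norm. Iterating as in Step 3, now in that norm, gives (c). □

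## 5 Application to the Entropy and the Integrated Squared Density

For $\Phi(u)=u\log u$ we have $V(f)=1$ and $\sigma_f^2=\operatorname{Var}\log f(X_1)$, while

$$\Lambda_s(f)=\limsup_{t\searrow0}\;t^{-2s}\int_0^{1-t}\frac{\{f(x+t)-f(x)\}^2}{f(x)}\,dx.$$

The constant in (11) is then the same throughout $\mathcal F_s(L)$. Let $0<s<1/4$, and consider the numbers $C$ for which some estimator satisfies

$$\limsup_{n\to\infty}\left(\frac{n}{\sqrt{2\log\log n}}\right)^{4s/(4s+1)}\left|T_n-\int f\log f\right|\le C,\quad\text{a.s.},$$

for every $f\in\mathcal F_s(L)$. By Theorems 2 and 4, the least such number is

$$C=2^{r-3}L^{1-r}\left(\frac{(2s+1)(4s+1)}{2s^2}\right)^{r/2}.$$

For example, when $s=1/8$ the best almost sure bound on the error is asymptotic to

$$\frac{L^{2/3}}4\left(\frac{15\log\log n}{2n^2}\right)^{1/6}.$$

The estimator $T_n^*$, which uses neither $s$ nor $L$, achieves $2^{5/6}$ times this bound.

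For $\Phi(u)=u^2$ the cubic correction vanishes, $V(f)=4\int f^2$ and

$$\sigma_f^2=4\left\{\int f^3-\Big(\int f^2\Big)^2\right\}.$$

Mason (2003) obtained the LIL constant $\sigma_f$ for the plug-in estimator, centered at the integrated square of the smoothed density. For positive densities on $[0,1]$, Theorem 3 attains this constant about $\int f^2$ itself on all of $\mathcal F_{1/4}$, including the critical smoothness. Theorem 4 shows that no estimator improves on it throughout any neighborhood, and that below the critical smoothness no estimator can retain this rate on the whole class.

## References

P.J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, 50:381–393, 1988.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 23:11–29, 1995.

D.L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

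S. Efromovich and M. Low. On optimal adaptive estimation of a quadratic functional. *Ann. Statist.*, 24:1106–1125, 1996.

P.P.B. Eggermont and V.N. LaRiccia. Best asymptotic normality of the kernel density entropy estimator for smooth densities. *IEEE Trans. Inform. Theory*, 45:1321–1326, 1999.

R.H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35:36–72, 1964.

W. Feller. *An Introduction to Probability Theory and Its Applications, Volume II*. Wiley, New York, 2nd edition, 1971.

E. Giné and D.M. Mason. The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli*, 10:721–752, 2004.

E. Giné and D.M. Mason. Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.*, 35:739–761, 2008.

E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14:47–61, 2008.

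E. Haeusler. On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Ann. Probab.*, 16:275–299, 1988.

P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, 14:1–16, 1984.

C.C. Heyde and B.M. Brown. On the departure from normality of a certain class of martingales. *Ann. Math. Statist.*, 41:2161–2165, 1970.

Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York, 2003.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24:485–507, 1996.

J. Klemelä. Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields*, 134:539–564, 2006.

A.P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

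B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 24:659–681, 1996.

O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

D.M. Mason. Representations for integral functionals of kernel density estimators. *Austrian J. Statist.*, 32:131–142, 2003.

R. Mukherjee, E. Tchetgen Tchetgen and J. Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249, 2015.

Y. Ritov and P.J. Bickel. Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 18:925–938, 1990.

V.G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24:2477–2498, 1996.
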